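\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\spnewtheorem{Lem}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{Cor}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem*{Prf}{Proof}{\bfseries}{\upshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Rapidly Converging Separation\\ Without Objective or History}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Weak Inequalities Suffice Where Facets Can Fail}
\titlerunning{Separation Without Objective or History}
\institute{}
\maketitle

\begin{quotation}
\noindent Make haste slowly.\\
\hspace*{\fill}Augustus, as reported by Suetonius
\end{quotation}

\begin{abstract}
We study the optimize/separate loop of branch-and-cut when the
separation algorithm is \emph{stateless}: it is shown the current LP
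optimum, but neither the objective nor the earlier cuts. Warme calls
for rapidly converging algorithms of this kind, and proposes to build
them from facets ranked by strength indicators.

We prove that every convex body $P\subset\R^d$ with center of gravity
$0$ has a stateless separation algorithm, returning at most $2d+2$
valid inequalities per round, that brings the LP optimum into
$(1+\varepsilon)P$ within $O(d^2\log(2d/\varepsilon))$ rounds, for all
$0<\varepsilon<1$. This holds for every linear objective and every
bounded starting relaxation, provided that ties between optima are
broken lexicographically. For rational polytopes with polynomial-time
separation, a randomized version runs in polynomial time. None of the
inequalities touches $P$. After the first round only one per round is
violated, and the others act as a trust region.

Facets cannot always replace them. Take the subtour relaxation for
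spanning trees in $n$-vertex hypergraphs with edges of size at most
four, with $n$ large, and start from the $n$ largest subtours. Every
stateless algorithm returning at most $2^{n^{1/6}}$ subtours per round
has an objective on which $2^{n^{1/7}}$ rounds close less than a
$2^{-n}$ fraction of the gap (with high probability, if the algorithm
is randomized).

\keywords{Integer programming \and Cutting planes \and Separation
\and Strength of inequalities \and Self-concordant barrier}
\end{abstract}

\section{Introduction}

A branch-and-cut code alternates between two steps. It optimizes over
a relaxation, and it asks a separation algorithm for valid
inequalities that cut off the optimum. Our subject is the number of
rounds this loop needs.

Warme~\cite{Warme} judges a separation algorithm by its speed of
convergence, and states two design principles. First, the algorithm
should rely neither on the objective nor on the cuts generated so far.
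Second, it should return facet-defining inequalities, preferably those
rated strong by an indicator such as the extreme point ratio (EPR) or
the centroid distance (CD). He supports this program with computations,
but gives no convergence bound. We show that the first principle is
always compatible with rapid convergence. The two together are not.

The loop goes back to Dantzig, Fulkerson and Johnson~\cite{DFJ} and to
Kelley~\cite{Kelley}. It can be exponentially
slow~\cite[Sect.~3.3.2]{Nesterov}, and Dadush et al.~\cite{DHHW} point
out the lack of general quantitative guarantees for it. Earlier
remedies are of three kinds:
\begin{enumerate}
\item Abandon the LP optimum and separate other points, as in the
  ellipsoid method~\cite{GLS}, Vaidya's method~\cite{Vaidya}
  and~\cite{DHHW}.
\item Stabilize the loop with a box~\cite{Boxstep}, a level
  set~\cite{LNN} or a stored feasible point~\cite{InOut}.
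\item Keep the LP optimum, but select cuts using past violations, as
  Clarkson~\cite{Clarkson} does, or dual solutions, as Chandrasekaran,
  V\'egh and Vempala~\cite{CVV} do for perfect matchings.
\end{enumerate}
Each of these changes the loop, or uses information that the first
principle withholds. We leave the loop alone. Our observation is that
a trust region can be built from \emph{valid} inequalities, because
the next LP optimum must lie on a cut that the present one violates.
The trust region plays the part of the box in~\cite{Boxstep}. We
measure progress by a potential in the tradition of
Karmarkar~\cite{Karmarkar}, using the barriers of Nesterov and
Nemirovskii~\cite{NN}. We know of no earlier polynomial bound for
stateless separation over general polytopes.

On the negative side, Cheng and Basu~\cite{ChengBasu} show that
particular cut scores can produce exponentially larger branch-and-cut
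trees. Memory lower bounds in convex
optimization~\cite{MSSV,YuBlanchard} restrict the algorithm that
queries an oracle, whereas ours restricts the oracle. Our hard
instances simulate a binary counter, a device familiar from lower
bounds for pivot rules~\cite{FHZ}.

Our contributions are:
\begin{itemize}
\item A stateless separation algorithm for every convex body, with
  geometric convergence under lexicographic tie-breaking.
\item A randomized polynomial-time version for rational polytopes given
  by a separation oracle.
\item A worst-case lower bound of $2^{n^{1/7}}$ rounds for all
  stateless algorithms that return at most $2^{n^{1/6}}$ hypergraph
  subtours per round, starting from an LP that already holds the
  strongest ones.
\end{itemize}

Section~\ref{sec:notation} fixes notation, and
Section~\ref{sec:summary} states the results.
Section~\ref{sec:general} proves the upper bounds and
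Section~\ref{sec:sthgp} the lower bound. Section~\ref{sec:limits}
describes their limits, Section~\ref{sec:future} lists open problems,
and Section~\ref{sec:conclusion} sums up.

\section{Notation and Definitions}
\label{sec:notation}

\noindent{\bf The Loop:}
Let $P\subset\R^d$, $d\ge1$, be a convex body. A polytope of lower
dimension is treated inside its affine hull. The loop starts from an
objective $c$ and a compact convex set $R_0$. In round $t=0,1,\ldots$,
the \emph{iterate} $x^t$ is the point of $R_t$ that lexicographically
minimizes $(c\cdot x,x_1,\ldots,x_d)$. The loop stops if $R_t$ is empty
or $x^t\in P$. Otherwise the separation algorithm returns inequalities
valid for $P$, and adding them to $R_t$ gives $R_{t+1}$. They need not
all be violated. The algorithm is \emph{stateless} if $x^t$ is the only
information it has about the run.

We do not require $P\subseteq R_0$, so $R_0$ may include branching
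constraints. Every iterate lies in $R_0$ and is at least as cheap as
every point of $P\cap R_0$.

\medskip\noindent{\bf Dilates and Gaps:}
Fix an interior point $o$ of $P$, and put
$P_\varepsilon=o+(1+\varepsilon)(P-o)$. The \emph{asymmetry} of $o$ is
the least $\sigma$ with $o-(P-o)/\sigma\subseteq P$. It is classicalthat $\sigma\le d$ for the center of gravity. Let
$\OPT=\min_{x\in P}c\cdot x$. If $P\subseteq R_0$ and
$x^t\in P_\varepsilon$, then
\begin{equation}\label{eq:gap}
 \OPT-\varepsilon\,(c\cdot o-\OPT)\ \le\ c\cdot x^t\ \le\ \OPT .
\end{equation}
The \emph{gap} is $\OPT-c\cdot x^0$. Iterate $x^t$ \emph{closes} the
part $c\cdot x^t-c\cdot x^0$ of it.

\medskip\noindent{\bf Barriers:}
Put $D=d+1$. We identify $\R^d$ with the hyperplane $y_0=1$ of $\R^D$,
so that an inequality reads $g(y)\ge0$ for a linear functional $g$. Let
$K$ be the cone generated by $P$, and $K^*$ the cone of valid
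functionals.

A \emph{$\nu$-normal barrier} is a self-concordant barrier $F$ on the
interior of $K$ with $F(\tau z)=F(z)-\nu\ln\tau$ for $\tau>0$. Write
$s_z=-\nabla F(z)$ and $\|h\|_z^2=\nabla^2F(z)[h,h]$. We use these
standard facts~\cite[Chap.~2]{NN}, \cite[Chap.~4]{Nesterov}:
\begin{itemize}
\item[(B1)] If $\|h\|_z\le1/2$, then $z+h$ is interior to $K$ and
  $F(z+h)\le F(z)-s_z(h)+\|h\|_z^2$.
\item[(B2)] $\|y\|_z\le s_z(y)$ for all $y\in K$.
\item[(B3)] $s_z(z)=\|z\|_z^2=\nu$.
\item[(B4)] With $r=\|h\|_z$, we have
  $F(z+h)\ge F(z)-s_z(h)+r-\ln(1+r)$. If $r\le1/2$, the gradients and
  Hessians at $z$ and $z+h$ differ by $O(r)$ in the norms induced by
  $\|\cdot\|_z$.
\end{itemize}
The function
\begin{equation}\label{eq:univ}
 F(z)=\ln\int_{K^*}e^{-g(z)}\,dg
\end{equation}
is a $D$-normal barrier. It is the universal barrier of~\cite{NN} in
G\"uler's form~\cite{Guler}. Its self-concordance is the bound
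$E[X^3]\le2E[X^2]^{3/2}$ for centered log-concave $X$, due to Bubeck
and Eldan~\cite{BE}.

A \emph{frame at $z$} is a list of functionals $f_0,\ldots,f_d$ with
$\|y\|_z^2=\sum_if_i(y)^2$. Two functionals are \emph{$\gamma$-close at
$z$} if they differ by at most $\gamma\|y\|_z$ at every $y$. By (B2), a
functional that is $\gamma$-close to $s_z$ with $\gamma<1$ is strictly
positive on $P$.

\medskip\noindent{\bf Hypergraphs:}
Let $|V|=n$, and let $E$ consist of all subsets of $V$ of size $2$, $3$
or $4$. The subtour relaxation $P(n)$ of the spanning tree polytope of
$(V,E)$ is given by $x\ge0$ and
\begin{align}
 \sum_{e\in E}(|e|-1)\,x_e&=n-1,\label{eq:total}\\
 \sum_{e\in E}\max(|e\cap S|-1,0)\,x_e&\le|S|-1
 \qquad(S\subset V,\ 2\le|S|<n).\label{eq:subtour}
\end{align}
We call~(\ref{eq:subtour}) \emph{subtour $S$}. The \emph{degree} of $v$
is $\sum_{e\ni v}x_e$. Given~(\ref{eq:total}), subtour $V-v$ says that
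$v$ has degree at least $1$. These $n$ subtours are the ones
that~\cite{Warme} finds strongest. A \emph{standard start} consists of
$x\ge0$, equation~(\ref{eq:total}), these $n$ subtours, and any further
subtours with $|S|\le n/13$ or $|S|\ge n/3$.

\section{Summary of Results}
\label{sec:summary}

\begin{theorem}\label{th:main}
Let $P\subset\R^d$ be a convex body, and $o$ an interior point of
asymmetry $\sigma$. There is a deterministic stateless separation
algorithm for $P$ with the following properties.
\begin{itemize}
\item[(a)] Given $x\notin P$, it returns at most $2d+2$ inequalities.
  All hold strictly on $P$, and at least one is violated by $x$.
\item[(b)] For every $R_0$, $c$ and $\varepsilon>0$, each iterate $x^t$
  with
  \[ t\ \ge\ 16\,(d+1)^2\,\ln\big((1+\sigma)(1+1/\varepsilon)\big) \]
  lies in $P_\varepsilon$.
\end{itemize}
\end{theorem}

\noindent
The hyperplanes in (a) miss $P$. By the definitions in~\cite{Warme}
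they have EPR $0$ and CD $\infty$, the worst scores possible.

\begin{theorem}\label{th:poly}
Let $P\subset\R^d$ be a full-dimensional rational polytope, given by a
separation oracle and a bound on the encoding length of its facets. Let
$o$ and $\varepsilon\in(0,1)$ be rational, and let $\ell$ be the sum of
$d$, that bound, and the lengths of $o$ and $\varepsilon$. There is a
randomized stateless algorithm that, given a rational
$x\notin P_\varepsilon$, returns at most $2d+2$ inequalities of length
polynomial in $\ell$, in oracle time polynomial in $\ell$ and the
length of $x$.

For every rational polytope $R_0$ and every $c$, the following holds
with probability at least $0.99$. Within
$O(d^2\log(2\sigma/\varepsilon))$ rounds the loop reaches
$P_\varepsilon$ or an empty relaxation, and all inequalities returned
until then are valid.
\end{theorem}

\noindent
Every facet of $P(n)$ is a subtour or a non-negativity inequality. The
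next theorem therefore covers every stateless way of selecting a
moderate number of its facets, by any indicator. It even allows some
memory.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, and let $R_0$ be a standard start.
Consider any separation algorithm for $P(n)$, possibly randomized and
of unlimited running time, that
\begin{itemize}
\item sees only the current iterate and at most $n^{1/6}$ bits that it
  carries from round to round, and
\item returns at most $2^{n^{1/6}}$ subtours per round, violated or
  not.
\end{itemize}
There is an integer objective of encoding length polynomial in $n$ for
which the following holds with probability at least $1-2^{-n^{1/6}}$.
For all $t\le2^{n^{1/7}}$, the iterate $x^t$ is the unique minimizer
over $R_t$, and it closes less than a $2^{-n}$ fraction of the gap.
\end{theorem}

\begin{Cor}\label{cor:sep}
From the same start and with the same objective, the algorithm of
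Theorem~\ref{th:main} closes all but a $2^{-n}$ fraction of the gap in
a number of rounds polynomial in $n$.
\end{Cor}

\section{General Convex Bodies}
\label{sec:general}

Picture a cone with apex $x$ that encloses $P$. Its sides, the
\emph{fence}, are valid inequalities that $x$ satisfies. A shallow cut,
the \emph{lid}, removes the tip of the cone. We first show that the
next iterate lies on the small face left by the lid, whatever the
objective and the other constraints may be.

\begin{Lem}\label{lem:lid}
If exactly one of the inequalities returned in round $t$ is violated by
$x^t$, then $x^{t+1}$, if it exists, satisfies that inequality with
equality.
\end{Lem}
\begin{Prf}
The segment from $x^{t+1}$ to $x^t$ lies in $R_t$ and satisfies the
other returned inequalities. If the violated one were slack at
$x^{t+1}$, the points of the segment near $x^{t+1}$ would lie in
$R_{t+1}$. They are lexicographically better than $x^{t+1}$, because
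$x^t$ is.\qed
\end{Prf}

\subsection{The Potential}

Fix a $\nu$-normal barrier $F$, and define
\[
 \Psi(x)=\sup_{\lambda\ge0}\ \big(F(o)-F(o+\lambda x)\big)\ \ge\ 0,
\]
where $F=\infty$ outside the interior of $K$. For $x\notin P$ the
admissible $\lambda$ form a bounded interval, and $F$ tends to $\infty$
at its right end. The supremum is thus attained. We write $\lambda(x)$
for the maximizer.

\begin{Lem}\label{lem:potential}
If $x\notin P_\varepsilon$, then $\lambda(x)<1/\varepsilon$ and
$\Psi(x)<\nu\ln\big((1+\sigma)(1+1/\varepsilon)\big)$.
\end{Lem}
\begin{Prf}
Let $\lambda=\lambda(x)$, which we may assume positive. The point
$y=(o+\lambda x)/(1+\lambda)$ is interior to $P$, and
$x=o+(1+1/\lambda)(y-o)$. Hence $\lambda<1/\varepsilon$.

By (B2), $F$ does not increase along directions in $K$. The vector
$(1+\sigma)o-y=\sigma\,(o-(y-o)/\sigma)$ lies in $K$, so
$F(y)\ge F((1+\sigma)o)=F(o)-\nu\ln(1+\sigma)$. Finally,
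$F(o+\lambda x)=F(y)-\nu\ln(1+\lambda)$.\qed
\end{Prf}

When $x\notin P$ and $\Psi(x)>0$, we use the notation
\[
 v=\lambda(x)\,x,\qquad z=o+v,\qquad s=s_z,\qquad N=\|v\|_z .
\]
We also choose a frame at $z$ with $f_0(v)=N$ and $f_i(v)=0$ for
$i\ge1$. Then
\begin{equation}\label{eq:N}
 s(v)=0,\qquad \min\big(\tfrac12,\sqrt{\Psi(x)}\,\big)\ \le\ N\ \le\ 2\nu .
\end{equation}
The equation is the optimality condition for $\lambda(x)$. If
$N\le1/2$, then (B1) with $h=-v$ gives $\Psi(x)\le N^2$. For the upper
bound, (B2) and (B3) give $\|o\|_z\le s(o)=s(z)=\nu$ and
$\|z\|_z=\sqrt\nu$.

\subsection{The Separation Algorithm}

Put $\theta=1/(8D)$. Given $x\notin P$, the algorithm acts as follows.
\begin{description}
\item[Case 1: $\Psi(x)<\theta/2$.] Take a frame at $o$, and return the
  $2D$ inequalities $s_o\pm f_i/2\ge0$, $0\le i\le d$.
\item[Case 2: $\Psi(x)\ge\theta/2$.] Return the lid and the fence
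  \[ s-\frac{\theta}{N}\,f_0\ge0,\qquad
     s\pm\frac12\,f_i\ge0\quad(1\le i\le d). \]
\end{description}

\begin{Prf}[of Theorem~\ref{th:main}]
In Case~2, (\ref{eq:N}) gives $N\ge1/(4\sqrt D)$, so $\theta/N\le1/2$.
Every returned functional is thus $\frac12$-close to $s_o$ at $o$ or to
$s$ at $z$. It is strictly positive on $P$.

Let $y$ satisfy the inequalities of Case~1. Then
$s_o(y)\ge\|y\|_o/(2\sqrt D)$. Choose $\lambda$ with
$\lambda\|y\|_o=1/(4\sqrt D)$. By (B1),
\[ \Psi(y)\ \ge\ \frac1{8D}-\frac1{16D}\ =\ \frac\theta2 . \]
So $x$ violates one of these inequalities, and the next iterate has
potential at least $\theta/2$.

In Case~2, the lid functional has value $-\theta$ at $v$, and the fence
functionals vanish there. This completes (a). By Lemma~\ref{lem:lid},
the next iterate $y$ satisfies
\[ |f_i(y)|\ \le\ 2s(y)\ =\ \frac{2\theta}{N}\,f_0(y)\qquad(1\le i\le d). \]
Since $y\ne0$, this forces $f_0(y)>0$. Put $\lambda'=N/f_0(y)$ and
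$w=\lambda'y-v$. Then
\[ f_0(w)=0,\qquad s(w)=\theta,\qquad |f_i(w)|\le2\theta\quad(i\ge1). \]
Hence $\|w\|_z^2\le4D\theta^2=\theta/2<1/4$. By (B1),
\[
 F(o+\lambda'y)=F(z+w)\ \le\ F(z)-\theta+\theta/2 .
\]
That is, $\Psi(y)\ge\Psi(x)+\theta/2$.

It follows that Case~1 can occur only in round $0$, and that
$\Psi(x^t)\ge t/(16D)$. By Lemma~\ref{lem:potential},
$x^t\in P_\varepsilon$ once
\[ t\ge16D\nu\ln\big((1+\sigma)(1+1/\varepsilon)\big). \]
The barrier~(\ref{eq:univ}) has $\nu=D$, which gives (b).\qed
\end{Prf}

\begin{remark}
The proof uses only that $x^t$ is the optimum of the relaxation to
which the new inequalities are added. Old cuts may therefore be
discarded whenever this does not move the optimum.
\end{remark}

\begin{remark}
If $P$ is given by a list of inequalities $g_1,\ldots,g_p\ge0$, one may
take $F=-\sum_j\ln g_j$, with $\nu=p$. A call then consists of a
one-dimensional minimization and a matrix factorization.
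\end{remark}

\subsection{Polynomial Time}

Theorem~\ref{th:poly} needs a version of the algorithm that tolerates
errors. We obtain it by moving the fence slightly behind $x$. In this
subsection $\theta=1/(100D)$.

\begin{Lem}\label{lem:robust}
Let $x\notin P$.
\begin{itemize}
\item[(a)] Take $2D$ functionals that are $1/(4\sqrt D)$-close at $o$
  to those of Case~1. They are valid, and every point satisfying them
  has $\Psi>3\theta/2$.
\item[(b)] Suppose $\Psi(x)\ge\theta$, and put $\beta=\theta/N$. Take
  functionals that are $\beta/10$-close at $z$ to
  \[ s-\beta f_0\qquad\text{and}\qquad
     s+\beta f_0\pm f_i/2\quad(1\le i\le d). \]
  They are valid. If they are returned at the iterate $x$, the next
  iterate has $\Psi\ge\Psi(x)+\theta/2$.
\end{itemize}
\end{Lem}
\begin{Prf}
(a) The functionals are $\frac34$-close to $s_o$. A point $y$
satisfying them has $s_o(y)\ge\|y\|_o/(4\sqrt D)$. Now (B1) with
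$\lambda\|y\|_o=1/(8\sqrt D)$ gives $\Psi(y)\ge1/(64D)>3\theta/2$.

(b) By (\ref{eq:N}), $\beta\le1/(10\sqrt D)$, so the functionals are
valid. At $v$ the first is negative and the others are positive. Hence
Lemma~\ref{lem:lid} applies to the next iterate $y$. Put
$\rho=\|y\|_z$. Subtracting the lid equation from the fence
inequalities gives
\[ |f_i(y)|\le4\beta\,\big(f_0(y)+\rho/10\big)\qquad(1\le i\le d). \]
Thus $f_0(y)\ge-\rho/10$, and
$\sum_{i\ge1}f_i(y)^2\le D(4.4\beta\rho)^2\le\rho^2/5$. Together these
give $f_0(y)\ge4\rho/5$.

Define $w=Ny/f_0(y)-v$ as before. Then $f_0(w)=0$, $s(w)\ge7\theta/8$,
and $|f_i(w)|\le9\theta/2$ for $i\ge1$. So $\|w\|_z^2\le\theta/4$, and
(B1) gives $F(z+w)\le F(z)-\theta/2$.\qed
\end{Prf}

\begin{Prf}[of Theorem~\ref{th:poly}]
Use the barrier~(\ref{eq:univ}). The algorithm estimates $\Psi(x)$ to
within $\theta/4$. If the estimate is below $5\theta/4$, it returns
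functionals as in Lemma~\ref{lem:robust}(a), and otherwise as in (b).
After either step $\Psi\ge3\theta/2$, so (a) is used only in round $0$.
Hence $\Psi(x^t)\ge t\theta/2$, and Lemma~\ref{lem:potential} bounds
the number of rounds. It remains to compute these functionals. The
tolerances are inverse polynomial, since $\beta\ge\theta/(2D)$
by~(\ref{eq:N}). Let $\eta$ be a sufficiently small inverse polynomial
in $d$.

\emph{Evaluating the barrier.} For rational $z'$ interior to $K$, the
set $B=\{g\in K^*:g(z')\le1\}$ is a full-dimensional rational polytope.
Separation over $B$ reduces to optimization over $P$, and so takes
polynomial time~\cite{GLS}. Let $g$ be uniform on $B$. Integrating
along rays gives
\begin{gather*}
 F(z')=\ln(D!\operatorname{vol}B),\qquad s_{z'}=(D+1)\,E[g],\\
 \nabla^2F(z')=(D+1)(D+2)\,E[gg^{\mathsf T}]-s_{z'}s_{z'}^{\mathsf T}.
\end{gather*}
The volume, centroid and covariance of such a body can be estimated to
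any inverse polynomial relative accuracy, and with any inverse
polynomial failure probability, in randomized polynomial
time~\cite{KLS}. By (B3), $s_{z'}$ has dual norm $\sqrt D$. We
therefore obtain $F(z')$ to within $\eta^2$, and the gradient and
Hessian to within $\eta$ in the norms at $z'$.

\emph{Locating $z$.} Choose $\lambda_0>0$ of polynomial length with
$\sqrt D\,\lambda_0\|x\|_o\le\eta^2$. Form a grid consisting of $0$ and
a geometric progression with ratio $1+\eta/(2D)$ that covers
$[\lambda_0,1/\varepsilon]$. It has polynomial size. Estimate
$F(o+\lambda x)$ at the grid points interior to $K$, and let $z'$ be
the best of them.

Some grid value is within $\eta^2$ of the true minimum. If
$\lambda(x)\le\lambda_0$, the point $\lambda=0$ will do, by convexity.
Otherwise some grid point is within $\eta$ of $z$ in $\|\cdot\|_z$,
because $N\le2D$, and (B1) applies with $s(v)=0$. So $F(z')$ is within
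$3\eta^2$ of the minimum, which yields the estimate of $\Psi(x)$.

In case (b), (B4) now gives $\|z'-z\|_z=O(\eta)$. The estimated
gradient and Hessian are then $O(\eta)$-accurate at $z$. Gram--Schmidt
orthogonalization for the estimated Hessian, starting from $x$, gives a
frame that is $O(D\eta)$-close to an exact one. This meets the
tolerance of (b). Case (a) is the same with $z'=o$.

\emph{Rounding.} Let $R$ bound the Euclidean norm on $P\subset\R^D$. If
$\|h\|_z\le1/2$, then $z\pm h\in K$, so
$\|h\|_2\le2(1+1/\varepsilon)R$. Rounding the coefficients to
$\mathrm{poly}(\ell)$ binary places thus stays within the tolerances.
Each functional $g$ is valid and has $g(o)\le2s(o)=2D$, so its
coefficients are at most $2^{\mathrm{poly}(\ell)}$. The same holds in
case (a), with $o$ for $z$.

Finally, $\sigma\le2^{\mathrm{poly}(\ell)}$, so the number of rounds is
polynomial. A union bound over all estimates gives the stated
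probability.\qed
\end{Prf}

\section{Spanning Tree in Hypergraph Polytope}
\label{sec:sthgp}

We now prove Theorem~\ref{th:lower}. A random objective will confine
the iterates to a cube, on which they count in binary. To advance a
high digit, the algorithm must guess secrets attached to the lower
digits that are zero. It can uncover a secret by advancing that digit,
but each higher advance resets the digit and hides the secret again.

Throughout, $n$ is large and
\[ M=\lceil n^{1/6}\rceil,\quad J=\lceil n^{1/7}\rceil,\quad
   b=6M,\quad L=bJ,\quad m=3L. \]
A \emph{state} is a vector $u\in\{0,1\}^L$. States are ordered as
binary numbers, with $u_L$ most significant.

\subsection{The Instances}

\noindent{\bf Rings:}
A \emph{ring} is a cyclic sequence of places. Each place holds a
\emph{fixed vertex} or is a \emph{seat}. We assemble rings
$A,B,U_1,\ldots,U_L$ from the following segments, in any order.
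\begin{itemize}
\item For each pair $i<k$, each of $A$, $B$, $U_i$ receives $m$
  segments consisting of a seat followed by a fixed vertex. These $3m$
  seats will be filled by $3m$ vertices called \emph{$(i,k)$-tokens}.
\item For each $k$, each of $A$, $B$, $U_k$ receives one segment of two
  fixed vertices. The second is that ring's \emph{$k$-gate}.
\end{itemize}
Tokens and fixed vertices are \emph{ring vertices}. So far there are
$O(mL^2)=o(n)$ of them. Insert further fixed vertices between two
segments of $A$ until there are $q=\lfloor(n+6)/12\rfloor$ ring
vertices. Then $A$ has more than $n/13$ fixed vertices. Select fixed
vertices $r_A$ on $A$ and $r_B$ on $B$.

The $(i,k)$-tokens, the fixed vertices following their seats, and the
$k$-gates belong to \emph{column $k$}. All other ring vertices belong
to column $1$.

\medskip\noindent{\bf The Secret:}
Make the following independent choices. Each $i$ gets a uniformly
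random \emph{home} $H_i\in\{A,B\}$. For each $i<k$, the seating
$\pi^0_{ik}$ places the $(i,k)$-tokens uniformly at random on their
seats. The seating $\pi^1_{ik}$ arises from it by uniformly reshuffling
the $2m$ tokens on $U_i$ and $H_i$. Two facts follow at once.
\begin{itemize}
\item[(S1)] Either seating, taken alone, is uniform and independent of
  the homes.
\item[(S2)] Given the homes and one seating, the other puts a uniformly
  random half of those $2m$ tokens on $U_i$.
\end{itemize}

\noindent{\bf Parents:}
In state $u$, seat the $(i,k)$-tokens by $\pi^{u_k}_{ik}$, and let the
\emph{parent} of a ring vertex be its predecessor on its ring. Then,
for each $k$ with $u_k=1$, exchange the parents of the $k$-gates of
$U_k$ and $H_k$. This splices $U_k$ into its home. The cycles of the
parent map are the rings $U_k$ with $u_k=0$, one cycle through $r_A$,
and another through $r_B$. The parent of a vertex $v$ in column $k$
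depends on $u$ only through $u_k$. We denote it by $p^{u_k}(v)$.

\medskip\noindent{\bf Edges:}
We now list the \emph{used} edges, each with a \emph{root}, and define
a point $x(w)$ for every $w\in[0,1]^L$. Unused edges have value $0$.
\begin{itemize}
\item Number the vertices of column $k$ cyclically as
  $v_1,v_2,\ldots$, and give each $v_j$ two new vertices $y_j,z_j$,
  called \emph{couplers}. The edges
  \[ e^0(v_j)=\{p^0(v_j),v_j,y_j,z_{j-1}\},\qquad
     e^1(v_j)=\{p^1(v_j),v_j,y_j,z_j\} \]
  are rooted at the parent. Their values are $(1-w_k)/2$ and $w_k/2$.
\item Let $v$ be a coupler, or a ring vertex other than $r_A,r_B$. Put
  $r=r_B$ in the first case and $r=r_A$ in the second. Give $v$ three
  new vertices $a_1,a_2,a_3$ and the \emph{anchor edges}
  $\{r,a_1,a_2,v\}$, $\{r,a_2,a_3\}$, $\{r,a_3,a_1\}$. They are rooted
  at $r$ and have value $1/2$.
\item This accounts for $12q-6$ vertices. Each of the at most $11$
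  remaining vertices $v$ gets the edge $\{r_A,v\}$, rooted at $r_A$,
  with value $1$.
\end{itemize}
Let $Q=\{x(w):w\in[0,1]^L\}$. For a state $u$, the point $x(u)$ is
determined by the seatings $\pi^{u_k}_{ik}$ and the homes $H_k$ with
$u_k=1$.

\subsection{Violated Subtours}

At $x(w)$, each vertex is a non-root member of edges of total value
$1$, except that $r_A$ and $r_B$ have total $1/2$. This
gives~(\ref{eq:total}). Let $\mathrm{in}(S)$ be the total value of the
edges that meet $S$ and have their root outside $S$. The coefficient
$\max(|e\cap S|-1,0)$ is the number of non-root vertices of $e$ in $S$,
less one if $e$ counts toward $\mathrm{in}(S)$. So on $Q$, subtour $S$
reads
\begin{equation}\label{eq:in}
 \mathrm{in}(S)+\tfrac12\,|S\cap\{r_A,r_B\}|\ \ge\ 1 .
\end{equation}

\begin{Lem}\label{lem:violated}
Suppose that $x(u)$ violates subtour $S$. Then $r_A\in S$,
$r_B\notin S$, and the ring vertices of $S$ form a union of cycles of
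the parent map. Moreover $n/13<|S|<n/3$, and on $Q$ the subtour reads
\begin{equation}\label{eq:cube}
 \sum_{k=1}^L\big((1-w_k)\,n^0_k+w_k\,n^1_k\big)\ \ge\ 1,
\end{equation}
where $n^\alpha_k$ counts the $v\in S$ of column $k$ with
$p^\alpha(v)\notin S$.
\end{Lem}
\begin{Prf}
If $S$ contains both $r_A$ and $r_B$, then (\ref{eq:in}) holds. Suppose
it contains neither. A vertex $a_j$ or a remaining vertex in $S$ gives
$\mathrm{in}(S)\ge1$ by itself. Otherwise $S$ has two vertices that are
ring vertices or couplers, and each contributes its own anchor edge.

Suppose $r_B\in S$ and $r_A\notin S$. The parent $p$ of $r_B$ is
neither $r_A$ nor $r_B$. If $p\notin S$, the edge from $p$ to $r_B$
contributes $1/2$. If $p\in S$, the anchor edge containing $p$ does.

So $r_A\in S$ and $r_B\notin S$. Since $x(u)$ is half-integral,
$\mathrm{in}(S)=0$. Hence $S$ is closed under taking parents, and it
avoids the couplers and their anchor vertices. Only the edges
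$e^\alpha(v)$ can then count toward $\mathrm{in}(S)$, which
gives~(\ref{eq:cube}). Finally, $S$ contains the fixed vertices of $A$
and none of the at least $2L$ fixed vertices of $B$. So
$n/13<|S|\le4q+5-2L<n/3$.\qed
\end{Prf}

For such a set $S$, the fixed vertices of each ring lie all inside or
all outside $S$. Call $i$ \emph{wrong} if $S$ separates those of $U_i$
from those of $H_i$. The \emph{level} of $S$ is the least wrong index,
or $L+1$ if there is none. It does not depend on $u$.

Say that an arbitrary set $S$ \emph{matches} $\pi^\alpha_{ij}$ if the
following holds. Among the $2m$ reshuffled $(i,j)$-tokens, $S$ contains
exactly those that $\pi^\alpha_{ij}$ puts on $U_i$, or exactly the
others.

\begin{Lem}\label{lem:level}
Suppose that $x(u)$ violates a subtour $S$ of level $k$.
\begin{itemize}
\item[(a)] If $k=L+1$, every point of $Q$ violates $S$.
\item[(b)] If $k\le L$, then $u_k=0$. For all $w$ that agree with $u$
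  above $k$, the subtour reads $w_k\ge1$.
\item[(c)] For all $j>k$, the set $S$ matches $\pi^{u_j}_{kj}$.
\end{itemize}
\end{Lem}
\begin{Prf}
We have $n^{u_j}_j=0$ for every $j$. Changing $u_j$ reshuffles the
$(i,j)$-tokens on $U_i$ and $H_i$ for $i<j$, and exchanges the parents
of two $j$-gates. If $j<k$, each of these changes stays on one side of
$S$, so $n^0_j=n^1_j=0$. With~(\ref{eq:cube}), this proves (a).

Let $k\le L$. The rings $U_k$ and $H_k$ lie on opposite sides, so they
are not spliced, and $u_k=0$. The reshuffles in column $k$ stay on one
side. The exchange gives exactly one gate in $S$ a parent outside $S$.
So $n^1_k=1$, which proves (b). Part (c) holds because each token lies
on the same side as the ring on which it is seated.\qed
\end{Prf}

\subsection{The Objective}

Let $\varphi(x)$ be the sum of $x_e$ over the unused edges, plus the
sum of (degree $-\,1$) over the non-ring vertices. Then $\varphi\ge0$
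on $R_0$.

\begin{Lem}\label{lem:face}
$Q=\{x\in R_0:\varphi(x)=0\}$, and $Q\cap P(n)=\emptyset$.
\end{Lem}
\begin{Prf}
By Lemma~\ref{lem:violated}, every $x(u)$ lies in $R_0$. By convexity
$Q\subseteq R_0$, and clearly $\varphi=0$ on $Q$.

Conversely, let $\varphi(x)=0$, so that all non-ring vertices have
degree $1$. The equations at $a_1,a_2,a_3$ give each anchor edge the
value $1/2$. The couplers then give
\[ x_{e^0(v_j)}+x_{e^1(v_j)}=\tfrac12=x_{e^1(v_j)}+x_{e^0(v_{j+1})}. \]
Each column thus has one free parameter, and $x\in Q$.

In the all-ones state, the cycle through $r_A$ is a violated subtour of
level $L+1$. By Lemma~\ref{lem:level}(a) it cuts off all of $Q$.\qed
\end{Prf}

Let $\omega_k(x)=2x_{e^1(v)}$ for some $v$ in column $k$, so that
$\omega_k(x(w))=w_k$. Consider the vertices of all polytopes obtained
by adding subtours to $R_0$. By Cramer's rule there is an integer
$\Delta=2^{\mathrm{poly}(n)}$ such that, on these vertices, each of
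$\varphi,\omega_1,\ldots,\omega_L$ takes values in $[0,\Delta]$, and
distinct values differ by at least $1/\Delta$. Put
$\Lambda=2^{n+2}\Delta^2$. Our objective, up to an additive constant,
is
\begin{equation}\label{eq:objective}
 \Lambda^{L+1}\varphi+\sum_{k=1}^L\Lambda^k\omega_k .
\end{equation}
On each of these polytopes it minimizes
$(\varphi,\omega_L,\ldots,\omega_1)$ lexicographically. Its value is
$0$ at $x^0=x(0)$, at most $2\Lambda^L$ on $Q$, and at least
$\Lambda^{L+1}/\Delta$ on $P(n)$. So an iterate in $Q$ closes less than
a $2^{-n}$ fraction of the gap.

\subsection{The Counter}

Fix a deterministic algorithm that carries $M+J$ bits and returns at
most $2^M$ subtours per round. We define a \emph{counter process} on
pairs $(u,\mu)$, where $\mu$ is the memory.

In each round the algorithm is shown $x(u)$. The \emph{step} $\kappa$
is the largest level of a returned subtour that $x(u)$ violates, or $0$
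if there is none. If $\kappa=0$, the state is unchanged. If
$1\le\kappa\le L$, we set $u_\kappa=1$ and clear all lower digits. If
$\kappa=L+1$, the process halts. Let $u^0=0,u^1,\ldots$ be the states
of the process started with the algorithm's initial memory. They are
non-decreasing, by Lemma~\ref{lem:level}(b).

A set returned in state $u$ \emph{foresees} if it matches
$\pi^{1-u_j}_{ij}$ for some $i<j$.

\begin{Lem}\label{lem:counter}
Suppose that before round $t$ the process has not halted and no
returned set has foreseen. Then $x(u^t)$ is the unique minimizer
of~(\ref{eq:objective}) over $R_t$.
\end{Lem}
\begin{Prf}
By induction, the loop and the process have returned the same sets so
far. We first show that $x(u^t)\in R_t$. Suppose that it violates a set
$S$ of level $k$, returned in round $t'<t$. If $k=L+1$, then $S$ was
violated in round $t'$, and the process halted. So $k\le L$ and
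$u^t_k=0$.

As $S$ did not foresee, Lemma~\ref{lem:level}(c) shows that $u^t$ and
$u^{t'}$ agree above $k$. Since $u^{t'}\le u^t$, also $u^{t'}_k=0$. By
Lemma~\ref{lem:level}(b), $S$ was violated in round $t'$. The step of
that round was then at least $k$, which gives $u^{t'+1}>u^t$. This is a
contradiction.

Thus $R_t$ meets $Q$, and its minimizers are the points $x(w)\in R_t$
with $(w_L,\ldots,w_1)$ lexicographically least. Let $u^t_j=1$, and
consider the last round before $t$ with step at least $j$. Its step was
exactly $j$, and its state agrees with $u^t$ above $j$. So a subtour
returned in that round forces $w_j=1$ whenever $w$ agrees with $u^t$
above $j$. Descending from $j=L$ shows that the least $w$ is $u^t$.\qed
\end{Prf}

\begin{Lem}\label{lem:foresee}
With probability at least $1-2^{-3M}$, no set returned at any pair
$(u,\mu)$ foresees.
\end{Lem}
\begin{Prf}
Fix $(u,\mu)$. Condition on the homes and the seatings
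$\pi^{u_j}_{ij}$, which determine the returned sets. By (S2), a given
set matches a given $\pi^{1-u_j}_{ij}$ with probability at most
$2/\binom{2m}{m}\le2^{1-m}$. The union bound is
\[ 2^L\cdot2^{M+J}\cdot2^M\cdot L^2\cdot2^{1-m}\ \le\ 2^{-3M}.\tag*{\qed} \]
\end{Prf}

The state itself might record information about the secret, and there
are too many states for a second union bound of this kind. We therefore
use only a few of them.

Divide $1,\ldots,L$ into $J$ consecutive \emph{blocks} of length $b$. A
state $h$ is \emph{$j$-sparse} if it vanishes on the blocks below
block $j$ and has at most one $1$ in every other block. A
\emph{$j$-epoch} is a run of the process from a pair $(h,\mu)$ with $h$
$j$-sparse, up to and including the first round with step
$\kappa>(j-1)b$.

\begin{Lem}\label{lem:epoch}
With probability at least $1-2^{-3M}$, for every $j\le J$, every
$j$-epoch that ends does so with a step in block $j$.
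\end{Lem}
\begin{Prf}
Fix $j$, $h$ and $\mu$. Let $I$ be the set of zeros of $h$ in block
$j$, so that $|I|\ge b-1$. Condition on
\begin{itemize}
\item the homes $H_i$ with $i\notin I$;
\item both seatings $\pi^0_{ik},\pi^1_{ik}$ for $k\le(j-1)b$;
\item the seatings $\pi^{h_k}_{ik}$ for $k>(j-1)b$.
\end{itemize}
The second item involves only indices $i\notin I$. So by (S1), the
homes $H_i$ with $i\in I$ remain uniform and independent.

During the epoch the state agrees with $h$ on blocks $j$ and above. The
conditioning therefore determines each point shown to the algorithm. It
also determines whether a violated set has level at most $(j-1)b$, and
if so, which level. Hence it determines the sets returned in the last
round of the epoch.

A violated set among these has level above $jb$ only if no $i\in I$ is
wrong. The set separates $A$ from $B$, so this has probability
$2^{-|I|}$. The union bound is
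\[ J\,(b+1)^J\cdot2^{M+J}\cdot2^M\cdot2^{1-b}\ \le\ 2^{-3M}, \]
because $b=6M$ and $J\log b=o(M)$.\qed
\end{Prf}

\begin{Prf}[of Theorem~\ref{th:lower}]
Assume the conclusions of Lemmas~\ref{lem:foresee} and~\ref{lem:epoch}.
We claim that every $j$-epoch has at least $2^{j-1}$ rounds. This is
clear for $j=1$. A $(j+1)$-epoch begins with a $j$-epoch. If that ends,
it does so with a step in block $j$, and leaves a $j$-sparse state. A
second $j$-epoch follows, still inside the $(j+1)$-epoch. This proves
the claim.

In the same way, the process from $u^0=0$ either stays forever in its
first $J$-epoch or begins with two $J$-epochs, and it halts in neither.
So it does not halt in its first $2^J$ rounds. By
Lemma~\ref{lem:counter}, the iterates $x^t$ with $t\le2^J$ are unique
minimizers and lie in $Q$.

Now take a randomized algorithm as in the theorem, and fix its coins
for the first $2^J$ rounds. With a $J$-bit clock it becomes a
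deterministic algorithm of the kind just treated. For every choice of
coins, the conclusion fails for at most a $2^{1-3M}\le2^{-M}$ fraction
of the secrets. Hence for some secret it fails with probability at most
$2^{-M}$ over the coins.\qed
\end{Prf}

\begin{Prf}[of Corollary~\ref{cor:sep}]
Work in the hyperplane~(\ref{eq:total}), so that $d=O(n^4)$. Let $o$ be
the centroid of the spanning trees, of which there are at most
$2^{|E|}$. Every edge lies in some tree, and subtour $S$ is slack at
any star of two-vertex edges centered outside $S$. Slacks at trees are
integers, so each defining inequality has slack at least $2^{-|E|}$ at
$o$. Its slack on $P(n)$ is at most $n$. Hence $o$ is interior, and
$\sigma\le n2^{|E|}$.

The gap is at least $1$, and $c\cdot o-\OPT\le2^{\mathrm{poly}(n)}$.
Apply Theorem~\ref{th:main} and~(\ref{eq:gap}) with
$\varepsilon=2^{-\mathrm{poly}(n)}$.\qed
\end{Prf}

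\section{Limits of the Results}
\label{sec:limits}

Theorem~\ref{th:main} needs some rule for ties. Let $P$ be the unit
ball, $R_0=[-2,2]^d$ and $c=0$. A valid inequality cuts off at most an
$e^{-d/8}$ fraction of the sphere of radius $2$. A solver free to
choose any optimum can thus remain on that sphere until $e^{d/8}$
inequalities have been returned.

The theorem gives geometric convergence, not finite termination. It
also requires that no other violated inequality be added during the
run, since Lemma~\ref{lem:lid} would then fail.

Theorem~\ref{th:lower} is a worst-case result, and its costs have
polynomial length but exponential magnitude. It concerns standard
starts and the facets of $P(n)$, not the other facets of the integer
hull. It does not conflict with the good behavior of subtours on
geometric instances reported in~\cite{Warme}. We have run no
computational tests.

\section{Future Research}
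\label{sec:future}

\subsection{Other Polytopes}
Does the subtour relaxation of the traveling salesman polytope have a
stateless algorithm that returns polynomially many subtours per round
and converges in polynomially many rounds? Our construction does not
transfer. There, each unspliced ring would be a violated subtour by
itself.

\subsection{Combining Separation Algorithms}
Practical codes separate several classes of inequalities at once. It
would be useful to know when separate fences for several bodies give
rapid convergence to their intersection.

\subsection{Deterministic Separation}
Can the sampling in Theorem~\ref{th:poly} be avoided for polytopes
given only by an oracle?

\section{Conclusion}
\label{sec:conclusion}

With lexicographic tie-breaking, the plain optimize/separate loop can
be made to converge geometrically on any convex body, by a separation
algorithm that knows neither the objective nor the earlier cuts. The
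inequalities that achieve this receive the lowest EPR and CD ratings.
On the hypergraph subtour relaxation, from a standard start, no
stateless choice of polynomially many facets per round can match them
in the worst case. Rating inequalities one at a time thus misses an
effect that can decide convergence: how tightly the inequalities of a
round, taken together, confine the next iterate.

\end{document}
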